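\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sd}{\operatorname{sd}}

\title{Bayesian Optimization with Expected Improvement:\\ Stretched-Exponential Lower Bounds and the Choice of Incumbent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With noisy observations, expected improvement (EI) requires a choice of incumbent. The best posterior mean (BPMI) and the best sampled posterior mean (BSPMI) are regarded as safe choices, and the best observation (BOI) as a fragile one. We show that in high dimension this ranking can be reversed by a stretched-exponential margin, even when the prior is a standard one, is correctly specified, and EI is maximized exactly. For each Mat\'ern kernel with $\nu>1$ and each $0<\kappa<1-1/\min\{\nu,2\}$, we give a box in $\R^d$ on which, with probability tending to one, every one of the first $\exp(d^{\kappa})$ samples of EI with BPMI or BSPMI has regret at least $\sqrt{\log d}$. No recommendation computed from these samples does better. On the same problem, GP-UCB and EI with BOI reach vanishing error with polynomially many samples. For the squared exponential kernel, we separate $\exp(d^{1/16})$ samples from quasi-polynomially many. Consequently, EI with a posterior mean incumbent has no information gain regret bound of the usual form with constants polynomial in $d$.
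\end{abstract}

\section{Introduction}
Bayesian optimization (BO) seeks to solve
\[
\underset{x\in C}{\text{maximize}}\ f(x)
\]
from noisy evaluations of $f$, where $C\subset\R^d$ is a box. It models $f$ by a Gaussian process (GP) and selects each sample by maximizing an acquisition function. The most common one is expected improvement \citep{jones}, and the resulting algorithm is called GP-EI. Improvement is measured against an \emph{incumbent}, which stands in for the best value found so far.

For GP-UCB, the average regret after $T$ samples is at most of order $\sqrt{d\gamma_T/T}$ up to logarithms, where $\gamma_T$ is the maximum information gain \citep{srinivas}. Hence GP-UCB optimizes efficiently under every prior that can be learned efficiently. Information gain bounds are also known for modified forms of EI. These inflate the variance \citep{wangdf,tranthe}, draw the incumbent from the posterior \citep{takeno}, or use an optimistic quantile as the incumbent \citep{swang}.

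\citet{wang} study the unmodified algorithm when $f$ is drawn from the prior. For BPMI and BSPMI they state bounds that amount to an average regret of order $(\gamma_T/T)^{1/4}$, with explicit factors polynomial in $d$. They conjecture that BOI explores too much to be no-regret, and they recommend BSPMI, in agreement with the benchmark of \citet{picheny}.

The known negative results on EI are of other kinds. \citet{yarotsky} constructs fixed objectives on which noise-free EI is inconsistent, and \citet{bull} shows that estimated hyperparameters can prevent convergence. \citet{ryzhov} shows that EI samples suboptimal arms of a finite problem only logarithmically often. Closest in spirit, \citet{hvarfner} observe that EI resembles local search in high dimension, and they prove a one-step locality bound for models with nearly uncorrelated data. They attribute the difficulty to large information gain. Outside EI, \citet{hamidi} show that linear Thompson sampling can fail for exponentially long under a misspecified model.

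This leaves two questions. \emph{1) With a correct and standard prior, does classic GP-EI optimize efficiently whenever GP-UCB does? 2) How much can the choice of incumbent change the number of samples needed?} Our contributions are as follows.
\begin{itemize}
\item First, the answer to the first question is no. For Mat\'ern kernels with $\nu\ge2$, BPMI and BSPMI can need $\exp(d^{1/2-\varepsilon})$ samples on a problem that GP-UCB solves with $d^{O(1)}$ samples. For $\nu=3/2$ the lower bound is $\exp(d^{1/3-\varepsilon})$. For the squared exponential (SE) kernel it is $\exp(d^{1/16})$, against $\exp(O(\log^{3/2}d))$ for GP-UCB. We know of no earlier superpolynomial separation between these algorithms under such priors.
\item Second, the same problems separate the incumbents. GP-EI with BOI finds a near-optimal point within the budget of GP-UCB.
\item Third, for BPMI and BSPMI no power of $\gamma_T/T$ bounds the average regret up to factors polynomial in $d$ and $\log T$. In particular, the explicit bounds of \citet{wang} cannot hold as stated. We locate the gap, and we prove that the expected regret is still sublinear for fixed $d$.
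\end{itemize}

Section~\ref{se:back} gives the background and the problem instances. Section~\ref{se:early} analyzes the first polynomially many iterations, and Section~\ref{se:conf} shows that the later samples are confined. Section~\ref{se:regret} presents the regret bounds, and Section~\ref{se:concl} concludes. All proofs are in the appendices.

\section{Background}\label{se:back}
\subsection{Gaussian process}
Let $f\sim GP(0,k)$. We observe $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and a fixed $\sigma>0$. The algorithm knows $k$ and $\sigma$. Let $\F_t$ be generated by the first $t$ observations and any independent randomization, so that $x_{t+1}$ is $\F_t$-measurable. We write $\E_t$ and $\sd_t$ for the conditional mean and standard deviation, $\mu_t(x)=\E_tf(x)$ and $\sigma_t(x)=\sd_tf(x)$.

The kernel is the SE kernel or a Mat\'ern kernel with $\nu>1$, with unit variance and lengthscale. In every dimension it can be written as
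\begin{equation}\label{eq:mix}
k(x,x')=\E\,e^{-\lambda|x-x'|^2/2},
\end{equation}
where $|\cdot|$ is the Euclidean norm. For SE, $\lambda=1$. For Mat\'ern, $\lambda$ has the density $\varpi(\lambda)=\nu^\nu\lambda^{-\nu-1}e^{-\nu/\lambda}/\Gamma(\nu)$ on $(0,\infty)$. We put $\lambda_1=\E\lambda<\infty$.

\subsection{Expected improvement and incumbents}
We use the three incumbents of \citet{wang}, with the sign changed for maximization:
\[
\text{BPMI: }\xi_t=\max_{x\in C}\mu_t(x),\qquad
\text{BSPMI: }\xi_t=\max_{s\le t}\mu_t(x_s),\qquad
\text{BOI: }\xi_t=\max_{s\le t}y_s .
\]
For the first two, $x_t^+$ denotes a point attaining the maximum. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau(z)=z\Phi(z)+\phi(z)$. Then
\[
EI_t(x)=\E_t(f(x)-\xi_t)_+=\sigma_t(x)\,\tau\Big(\frac{\mu_t(x)-\xi_t}{\sigma_t(x)}\Big),
\qquad M_t=\max_{x\in C}EI_t(x).
\]
GP-EI takes $T_0$ initial samples by an arbitrary, possibly adaptive, rule. For $t\ge T_0$, it takes $x_{t+1}$ to be a maximizer of $EI_t$, with arbitrary measurable tie-breaking.

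\subsection{Regret measures and maximum information gain}
Let $f^*=f(x^*)=\max_Cf$. The cumulative regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$, and the simple regret of a recommended point $\hat x$ is $f^*-f(\hat x)$. The maximum information gain $\gamma_T$ is the largest value of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over the Gram matrices $\mathbf K$ of $T$ points of $C$. Every sampling sequence satisfies \citep{srinivas}
\begin{equation}\label{eq:potential}
\sum_{t<T}\sigma_t^2(x_{t+1})\le 2\gamma_T/\log(1+\sigma^{-2}).
\end{equation}

\subsection{Domain and assumptions}
Put $n=d-1$ and write $x=(u,v)\in\R\times\R^n$, so that $x_t=(u_t,v_t)$.

\begin{assumption}\label{as:par}
For a Mat\'ern kernel, fix $0<\kappa<1-1/\min\{\nu,2\}$. Choose $1<p<\min\{\nu,2\}$ with $\kappa<1-1/p$, and then choose $a$ with $1/(2p)<a<(1-\kappa)/2$. For the SE kernel, set $\kappa=1/16$, $p=2$ and $a=7/15$. In both cases $1\le T_0\le d^q$, where $q\ge0$ is an arbitrary constant.
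\end{assumption}

\begin{assumption}\label{as:box}
The domain is $C=[0,r]\times[-h,h]^n$ with $h=n^{-1/2-a}$. Here $r=n^{K_0}$ for Mat\'ern and $r=\exp(K_0\log^{3/2}n)$ for SE, and $K_0$ is a sufficiently large constant.
\end{assumption}

Equivalently, the domain is the unit cube, and the kernel has one short lengthscale $1/r$ and $n$ long lengthscales $1/(2h)$. Both assumptions are in force unless stated otherwise.

Constants, including those hidden in $\lesssim$, may depend on $\nu,\sigma,\kappa,p,a,q$. They never depend on $n$ or $K_0$. We take $n$ large once $K_0$ is fixed, so that $\log r\le\log^2n$. \emph{With high probability} (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly over the initial design, the tie-breaking rule and the recommendation rule. We define
\begin{equation}\label{eq:par}
\begin{gathered}
T=\lfloor\exp(d^\kappa)\rfloor,\quad \beta=6\log T,\quad \rho=h\sqrt n=n^{-a},\quad H=hn\sqrt{2\lambda_1/\pi},\quad \delta=\rho^p\sqrt n\log^2n,\\
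\eta=n^{-3/(p-1)},\quad m=\eta/n^2,\quad T_1=\lceil d^q+n^2m^{-12}\rceil,\quad A=6\sqrt{\log(T_1n)} .
\end{gathered}
\end{equation}
Thus $T_1$ is polynomial in $n$ and $A\lesssim\sqrt{\log n}$. Since $H\asymp n^{1/2-a}$, each of
\begin{equation}\label{eq:small}
\sqrt\beta/H,\qquad H/n^{1/4},\qquad \beta\rho^2,\qquad \delta
\end{equation}
tends to zero at a polynomial rate.

\section{The early iterations of GP-EI}\label{se:early}
In Sections~\ref{se:early} and~\ref{se:conf}, the incumbent is BPMI or BSPMI. Put
\[
g(u)=f(u,0),\qquad \theta(u)=\nabla_vf(u,0).
\]
On $C$, the objective is close to $g(u)+\langle\theta(u),v\rangle$, and $\max_vf(u,v)$ is close to the \emph{ridge} $g(u)+H$. Each coordinate of $v$ matters very little, but tuning all of them gains $H\gg1$. Once GP-EI has tuned $v$ at one value of $u$, every location where $\theta(u)$ is unknown looks worse by order $H$. The algorithm can then only creep along the ridge, and it stops at the first deep valley of $g$.

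\subsection{Technical challenges}
\paragraph{Challenge 1.} GP-EI must reach the ridge before it has seen much of $[0,r]$. Inequality \eqref{eq:potential} cannot show this, since it is uninformative for $t\le r$. We use submartingales to prove that $M_t$ becomes small after a number of steps that does not involve the information gain (Lemma~\ref{lem:decay}).

\paragraph{Challenge 2.} Exponentially many samples on one side of a valley might allow the model to extrapolate across it. For Mat\'ern kernels, we exclude this with a test function that is almost compactly supported in $u$ and whose norm does not depend on $d$ (Lemma~\ref{lem:local}).

\paragraph{Challenge 3.} The SE kernel is analytic and does extrapolate. We show that very accurate sampling occurs only near critical points of $g$ at the current level of the incumbent, and that many valleys are far from all such points (Lemmas~\ref{lem:precise} and~\ref{lem:walls}).

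\subsection{Events}
For $x=(u,v)\in C$, let $x^{i,\pm}\in C$ be obtained by replacing $v_i$ with $v_i+\eta(\pm h-v_i)$. Define
\begin{gather*}
Z_1=\rho\sup_{x\in C}|\nabla_vf(x)-\theta(u)|,\qquad Z_2=\sup_{u\in[0,r]}\big|h\|\theta(u)\|_1-H\big|,\\
Z_3=\frac n\eta\sup_{x,i,\pm}\big|f(x^{i,\pm})-f(x)-\eta(\pm h-v_i)\partial_{v_i}f(x)\big| .
\end{gather*}
Let $Z=3Z_1+Z_2+Z_3$ and $G=\sup_{[0,r]}|g|$. For SE, let $J=\sup_C|\partial_u^2f|$. Since $|v|\le\rho$,
\begin{equation}\label{eq:ridge}
|f(u,v)-g(u)-\langle\theta(u),v\rangle|\le Z_1,\qquad \big|\max_vf(u,v)-g(u)-H\big|\le Z .
\end{equation}

\begin{defi}
The event $E^f$ is that $\max_{t\le T}|y_t|\le n$ and, for all $t$,
\[
\max\{Z,\E_tZ\}\le\delta,\qquad \max\{G,\E_tG\}\le\log^2n,\qquad \E_tJ\le H^2\ \text{(SE only)}.
\]
The event $E^s$ is that, for every $t<T$, the bound $|X-\E_tX|\le\sqrt\beta\,\sd_tX$ holds for $X=g(u_{t+1})$, for $X=g'(u_{t+1})$, and for $X=f(x_s)$ with $s\le t+1$. The event $E^\xi$ is that $\xi_t\ge H-A$ for all $t\ge T_1$. Finally, $E^r=E^f\cap E^s\cap E^\xi$.
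\end{defi}

\begin{lem}\label{lem:events}
We have $\E\|f\|_\infty^2\lesssim H^2$, and $E^f\cap E^s$ holds w.h.p.
\end{lem}

\subsection{The incumbent reaches the ridge}
The next lemma does not use Assumptions~\ref{as:par} and~\ref{as:box}.

\begin{lem}\label{lem:decay}
Let $f$ be any centered GP with continuous paths on a compact set, with $k(x,x)\le1$ and $\E\|f\|_\infty^2\le B^2$ for some $B\ge1$. Then:
\begin{enumerate}
\item[(a)] $\E\sum_{t\ge T_0}(\mu_t(x_{t+1})-\xi_t)_+\le2B$.
\item[(b)] For all $m,\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\#\{t\ge T_0: M_t\ge m\}\le K_\sigma B^3\varepsilon^{-4}m^{-12},
\]
where $K_\sigma$ depends only on $\sigma$.
\end{enumerate}
\end{lem}

When $M_t$ is small, no move in a single coordinate of $v$ promises much improvement. The following inequality then places the incumbent on the ridge.

\begin{lem}\label{lem:ascent}
On $E^f$, for all $t\ge T_0$ and $x=(u,v)\in C$,
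\[
-\delta\le\mu_t(u,0)+H-\mu_t(x)\le\delta+\frac{2n}\eta\big[M_t+(\xi_t-\mu_t(x))_++\sigma_t(x)\big].
\]
\end{lem}

A small number of samples cannot locate an extreme value of $g$. Let $U_0=\{0,r,u_1,\dots,u_{T_1}\}$.

\begin{lem}\label{lem:blind}
Let $D\ge n$ be deterministic. W.h.p., $|g(u)|\le4\sqrt{\log(T_1D)}$ for all $u\in[0,r]$ within distance $D$ of $U_0$.
\end{lem}

Together, the last three lemmas give the main result of this section.

\begin{lem}\label{lem:climb}
The event $E^r$ holds w.h.p.
\end{lem}

\section{Confinement of the samples}\label{se:conf}
After time $T_1$, GP-EI samples only near places that it has already sampled many times. Put
\[
w(u)=\mathbf 1\{|u|\le2\}+1/T\quad\text{(Mat\'ern)},\qquad w(u)=e^{-u^2}\quad\text{(SE)}.
\]

\begin{lem}\label{lem:local}
On $E^r$, we have $\sum_{s\le t}w(u_s-u_{t+1})>n$ whenever $T_1\le t<T$.
\end{lem}

A deep valley of $g$, however, receives far fewer than $n$ samples.

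\begin{lem}\label{lem:valley}
On $E^r$, let $I$ be an interval of length $|I|\ge1$ on which $g\le-A-2$. Then the number of $t\in[T_1,T)$ with $u_{t+1}\in I$ is $\lesssim|I|\beta^{3/2}$.
\end{lem}

The SE kernel needs one more step. Call $t\in[T_1,T)$, and the sample $x_{t+1}$, \emph{precise} if $\sigma_t(x_{t+1})\le m$ and $\mu_t(x_{t+1})-\xi_t\le m$. All other samples among the first $T$ are \emph{coarse}. Put $\Delta=n^{-1/12}$ and
\[
S_j=\{u:\ |g(u)-j\Delta|\le3\Delta,\ |g'(u)|\le\Delta\},\qquad j\in\Z .
\]

\begin{lem}\label{lem:precise}
For the SE kernel there is a constant $K_1$ such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] Every unit interval contains the first coordinates of at most $n^{K_1}$ coarse samples.
\item[(b)] The times in $[T_1,T)$ split into at most $n$ consecutive phases, each with an integer label $|j|\le n$. If $t$ is precise, lies in the phase labelled $j$, and has $u_{t+1}\in[1,r-1]$, then $u_{t+1}\in S_j$.
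\end{enumerate}
\end{lem}

\begin{defi}
Let $W=2$ for Mat\'ern and $W=\sqrt{K_1\log n}$ for SE, and regard $g$ as a process on $\R$. A point $z$ is a \emph{wall} if $g\le-A-2$ on $[z-W,z+W]$. For SE, a wall $z$ is a \emph{$j$-wall} if $[z-H,z+H]\cap S_j=\emptyset$.
\end{defi}

\begin{lem}\label{lem:walls}
There is a deterministic $\ell\ge n$ with $\log\ell\lesssim W\log n$ such that, w.h.p., every subinterval of $[0,r]$ of length $\ell$ contains a wall and, for SE, a $j$-wall for each $|j|\le n$.
\end{lem}

By Lemma~\ref{lem:local}, passing a wall takes of order $n$ samples inside it, and Lemma~\ref{lem:valley} forbids so many. This gives the confinement.

\begin{lem}\label{lem:confine}
W.h.p., all of $u_1,\dots,u_T$ lie within distance $2n\ell$ of $U_0$.
\end{lem}

\section{Regret bounds for GP-EI}\label{se:regret}
\subsection{Lower bounds for BPMI and BSPMI}
\begin{thm}\label{thm:lower}
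Under Assumptions~\ref{as:par} and~\ref{as:box}, run GP-EI with BPMI or BSPMI for $T=\lfloor\exp(d^\kappa)\rfloor$ steps. Let $\hat x\in C$ be any $\F_T$-measurable recommendation. Then, with probability tending to one as $d\to\infty$,
\[
\min_{t\le T}\big(f^*-f(x_t)\big)\ge\sqrt{\log d}\qquad\text{and}\qquad f^*-f(\hat x)\ge\sqrt{\log d}.
\]
In particular, $R_t\ge t\sqrt{\log d}$ for every $t\le T$.
\end{thm}

\subsection{Upper bounds for BOI and GP-UCB}
By GP-UCB we mean the rule that maximizes $\mu_t+\sqrt{\beta_*}\,\sigma_t$ after the initial design, with $\beta_*=d\log^3d$.

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{as:par} and~\ref{as:box}, let $N=\lceil rd^{q+5}\rceil$. Thus $N=d^{O(1)}$ for Mat\'ern and $N=\exp(O(\log^{3/2}d))$ for SE. There is a constant $c>0$ such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] GP-UCB satisfies $R_N/N\le d^{-c}$.
\item[(b)] For GP-EI with BOI, every maximizer $\hat x$ of $\mu_N$ satisfies $f^*-f(\hat x)\le d^{-c}$.
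\end{enumerate}
\end{thm}

\subsection{Implications of our results}
Theorem~\ref{thm:upper}(b) concerns the recommendation of BOI and makes no claim about its cumulative regret. For a user who wants one good point, the two theorems show that replacing BOI by a posterior mean incumbent can raise the cost from polynomial to stretched-exponential. The failure is not caused by large information gain.

\begin{cor}\label{cor:gain}
For the SE kernel and any constants $K,\varepsilon>0$, we have $(d\log(rT))^K(\gamma_T/T)^\varepsilon\to0$. Nevertheless, w.h.p.\ $R_T/T\ge\sqrt{\log d}$ for BPMI and BSPMI.
\end{cor}

Lemmas 7 and 8 of \citet{wang} bound $R_T$ in terms of a free parameter $\alpha\in(0,1]$, a bound $B$ on $|f|$, and a Lipschitz constant. On our SE instance, w.h.p.\ $B\le n^{1/4}$ and the Lipschitz constant is polynomial in $n$. With $T^{\alpha/2}=n$, those lemmas would give $R_T/T\le n^{O(1)}\sqrt{\gamma_T/T}+2B/n\to0$, which contradicts Corollary~\ref{cor:gain}. The gap is in the proof of their Theorem~1. It applies a confidence bound for a fixed point (their Lemma~4) at the grid point nearest to $x^*$, and that point depends on $f$.

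Sublinear regret in fixed dimension does survive, at least in expectation.

\begin{prop}\label{prop:fixed}
Let $C$ be any box in $\R^d$, let $\Lambda=\operatorname{diam}(C)\sup_C|\nabla f|$, and let $B$ be as in Lemma~\ref{lem:decay}. For BPMI and BSPMI, all $N>T_0$ and all $\vartheta\in(0,1]$,
\[
\E[R_N-R_{T_0}]\lesssim\vartheta N\,\E\Lambda+\vartheta^{-d}\big(B+\sqrt{N\gamma_N}\big)+\sqrt{N\gamma_N\log N}.
\]
In particular, $\E R_N/N\to0$ as $N\to\infty$ with $C$ and $T_0$ fixed.
\end{prop}

\section{Conclusions}\label{se:concl}
Many weakly relevant variables can turn GP-EI with a posterior mean incumbent into a local search for a stretched-exponential time. This happens under correct Mat\'ern and SE priors that GP-UCB and BOI handle far faster. Our instances use lengthscales that depend on $d$, and the polynomials in the proofs have high degree, so the results do not say at what dimension the effect becomes visible. It remains open whether the lower bound can be raised to $\exp(\Omega(d))$, and whether a separation holds on a cube with equal lengthscales.

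\appendix
\section{Preliminary lemmas and proofs}
We use the inequalities of Dudley, Borell--TIS, Sudakov and Anderson, and the Cameron--Martin formula, in their standard forms \citep{adler,bogachev}. Given $\F_t$, $f$ is a GP whose covariance is the one for the fixed design $x_1,\dots,x_t$. In particular, this covariance is dominated by the prior covariance. We write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space $\mathcal H_k$.

By \eqref{eq:mix}, the spectral measure of $k$ is the law of $\omega=\sqrt\lambda\,Y$ with $Y\sim\mathcal N(0,I_d)$. We have $\E\lambda^p<\infty$ and $|e^{iy}-1|^2\le4|y|^{2p-2}$. Hence, for every unit vector $e$,
\begin{equation}\label{eq:smooth}
\|f(x)-f(x')\|_{L^2}\le\sqrt{\lambda_1}\,|x-x'|,\qquad \|\partial_ef(x)-\partial_ef(x')\|_{L^2}\lesssim|x-x'|^{p-1},
\end{equation}
and the paths of $f$ are $C^1$.

Both kernels satisfy $k(x,x')\lesssim e^{-|x-x'|}$. Also $|\mu_t(x)|\le\sigma^{-2}t\max_sk(x,x_s)\max_s|y_s|$. So, for $t\le T$,
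\begin{equation}\label{eq:far}
\max_{s\le t}|y_s|\le n\ \text{ and }\ \min_{s\le t}|u-u_s|\ge n\quad\Longrightarrow\quad|\mu_t(u,0)|\le1 .
\end{equation}

\begin{lem}\label{lem:var}
Let $\mathcal L$ be a point evaluation or a first partial derivative at a point. For all $\varphi\in\mathcal H_k$,
\[
(\mathcal L\varphi)^2\le\sd_t(\mathcal Lf)^2\Big(\|\varphi\|_k^2+\sigma^{-2}\sum_{s\le t}\varphi(x_s)^2\Big).
\]
\end{lem}
\begin{proof}
Let $\psi\in\mathcal H_k$ represent $\mathcal L$, and put $\psi_c=\psi-\sum_sc_sk(x_s,\cdot)$ for $c\in\R^t$. The posterior variance is $\min_c(\|\psi_c\|_k^2+\sigma^2|c|^2)$. Apply Cauchy--Schwarz to $\mathcal L\varphi=\langle\psi_c,\varphi\rangle_k+\sum_sc_s\varphi(x_s)$.
\end{proof}

Taking $\varphi=k(x,\cdot)$ gives $\sigma_t^2(x)\ge(1+t/\sigma^2)^{-1}$. The following consequence comes from \citet{wangdf} and \citet{wang}.

\begin{lem}\label{lem:basic}
For BPMI and BSPMI and $t\ge T_0$, we have $\xi_t-\mu_t(x_{t+1})\le\sqrt{\log(1+t/\sigma^2)}\,\sigma_t(x_{t+1})$. For $t\le T$, the square root is at most $\sqrt\beta$.
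\end{lem}
\begin{proof}
Let $z=(\mu_t(x_{t+1})-\xi_t)/\sigma_t(x_{t+1})$. If $z<0$, then
$\phi(z)\ge M_t\ge EI_t(x_t^+)=\phi(0)\sigma_t(x_t^+)\ge\phi(0)(1+t/\sigma^2)^{-1/2}$.
\end{proof}

The next lemma uses the finite-rank argument of \citet{vakili}.

\begin{lem}\label{lem:gain}
On a slab $I\times[-h,h]^n$ with $|I|\ge1$, we have $\gamma_N\lesssim|I|n^2\log N+N\rho^{2p}$ for all $N\ge2$. For SE and each fixed integer $l\ge1$, we also have $\gamma_N\lesssim|I|n^{l+1}\log N+N\rho^{2l+2}$, with a constant that depends on $l$.
\end{lem}
\begin{proof}
Cut $I$ into $\lesssim|I|n$ pieces of length at most $\rho$. On each piece of the slab, approximate $f$ by its Taylor polynomial of degree $l$ at the center. The remainder has standard deviation at most $\varepsilon$, where $\varepsilon\lesssim\rho^p$ for $l=1$ by \eqref{eq:smooth}. For SE, $\varepsilon\lesssim\rho^{l+1}$, because the variances of directional derivatives do not depend on $d$.

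There are $P\lesssim|I|n^{l+1}$ Taylor coefficients in total. Projecting on their span in $L^2$ splits any Gram matrix into two positive semidefinite parts. One has rank at most $P$ and norm at most $N$, and the other has trace at most $N\varepsilon^2$. Hence $2\gamma_N\le P\log(1+N/\sigma^2)+N\varepsilon^2/\sigma^2$.
\end{proof}

\section{Proofs for Section~\ref{se:early}}
\begin{proof}[Proof of Lemma~\ref{lem:events}]
Write each Euclidean norm as a supremum over unit vectors. By \eqref{eq:smooth} and $\log r\le\log^2n$, the Gaussian processes below have metric entropy $\lesssim n\log(n/\varepsilon)$ at scale $\varepsilon\le1$. If their standard deviations are at most $\varsigma$, with $\varsigma\ge n^{-O(1)}$, Dudley's inequality bounds the expected supremum by $\lesssim\varsigma\sqrt{n\log n}$. Thus
\[
\E Z_1\lesssim\rho^p\sqrt{n\log n},\qquad \E Z_3\lesssim n\eta^{p-1}\sqrt{n\log n}\le1/n .
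\]
For fixed $u$, $\theta(u)\sim\mathcal N(0,\lambda_1I_n)$. So $h\|\theta(u)\|_1$ has mean $H$ and is sub-Gaussian with parameter $\rho\sqrt{\lambda_1}$. Its expected maximal deviation on a grid of spacing $\eta$ is $\lesssim\rho\log n$. Moreover $\E\sup_{|u-u'|\le\eta}|\theta(u)-\theta(u')|\lesssim\eta^{p-1}\sqrt{n\log n}\le1$. Hence $\E Z_2\lesssim\rho\log n$. Since $1/n\le\rho\le\rho^p\sqrt n$, we obtain $\E Z\lesssim\delta/\log n$.

Next, $\E G\lesssim\sqrt{\log r}\le\log n$. For SE, splitting $\partial_u^2f$ into $g''$ and a remainder with standard deviation $\lesssim\rho$ gives $\E J\lesssim\log n+\rho\sqrt{n\log n}=o(H^2)$. The bounds on $Z$, $G$ and $J$ in $E^f$ now follow from Markov's inequality and Doob's maximal inequality.

We have $\|f\|_\infty\le G+H+Z$, so Borell--TIS gives $\E\|f\|_\infty^2\lesssim H^2$. W.h.p.\ $\max_{t\le T}|\epsilon_t|\le\sigma\sqrt\beta$, which gives the bound on $|y_t|$. Finally, $E^s$ consists of at most $T^2+2T$ inequalities at $\F_t$-measurable points, and each fails with probability at most $e^{-\beta/2}=T^{-3}$.
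\end{proof}

Martingales have been used to prove consistency of GP-based designs by \citet{bect}. The next proof uses their quadratic variation to count steps.

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
(a) Both incumbents satisfy $\xi_{t+1}\ge\max\{\mu_{t+1}(x_t^+),\mu_{t+1}(x_{t+1})\}$. Hence $\E_t\xi_{t+1}-\xi_t\ge(\mu_t(x_{t+1})-\xi_t)_+$. Sum over $t$ and use $|\xi_t|\le\E_t\|f\|_\infty$.

(b) By (a), the expected number of steps with $\mu_t(x_{t+1})-\xi_t\ge m/2$ is at most $4B/m$. Call any other step with $M_t\ge m$ \emph{active}. At an active step, write $x=x_{t+1}$, $\varsigma=\sigma_t(x)$ and $z=(\mu_t(x)-\xi_t)/\varsigma$. From $M_t\le(\mu_t(x)-\xi_t)_++\phi(0)\varsigma$ we get $\varsigma\ge m$.

We also have $\Phi(z)\ge m/(2\varsigma)$. This is clear if $z>0$. If $z\le0$, it follows from $\Phi(z)\ge\tau(z)=M_t/\varsigma$, which holds because the mean excess of a standard normal variable over a nonnegative threshold is less than one.

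Put
\[
Y=\frac{y_{t+1}-\mu_t(x)}{\sqrt{\varsigma^2+\sigma^2}},\qquad X=\E_{t+1}(f(x)-\xi_t)_+-M_t .
\]
Given $\F_t$, $Y$ is standard normal and $\mu_{t+1}(x)=\mu_t(x)+\varsigma^2(\varsigma^2+\sigma^2)^{-1/2}Y$. So $X$ is a centered $1$-Lipschitz function of $Y$, and $|X|\le|Y|+1$. Gaussian integration by parts gives
\[
\E_t[XY]=\E_t[(f(x)-\xi_t)_+Y]=\frac{\varsigma^2\Phi(z)}{\sqrt{\varsigma^2+\sigma^2}}\ge\frac{m^2}{2\sqrt{1+\sigma^2}} .
\]
On the other hand, $(\E_t[XY])^2\le\E_t|X|\;\E_t[|X|Y^2]\le3\E_t|X|=6\E_tX_+$. Therefore $\E_tX_+\ge2\zeta$, where $\zeta=m^4/(48(1+\sigma^2))$.

For $b\in\zeta\Z$, let $Q_t^b=\max_{x'}\E_t(f(x')-b)_+$. This is a nonnegative submartingale, so
\[
\E\sum_t(Q_{t+1}^b-Q_t^b)^2\le\sup_t\E(Q_t^b)^2\le(B+|b|)^2 .
\]
Suppose that $t$ is active and $b\le\xi_t<b+\zeta$. Then $Q_t^b\le M_t+\zeta$ and $Q_{t+1}^b\ge M_t+X$. Hence $\E_t(Q_{t+1}^b-Q_t^b)^2\ge(\E_t(X-\zeta)_+)^2\ge\zeta^2$. Summing over $b$, the expected number of active steps with $|\xi_t|\le2B/\varepsilon$ is at most a numerical constant times $(B/(\varepsilon\zeta))^3$. By Doob's inequality, $\Pb(\sup_t|\xi_t|>2B/\varepsilon)\le\varepsilon/2$. Markov's inequality completes the proof.
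\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ascent}]
The left inequality is the conditional expectation of $f(x)\le g(u)+H+Z$. For the right one, note that
\[
h\|\nabla_vf(x)\|_1-\langle\nabla_vf(x),v\rangle=\sum_i\max_\pm(\pm h-v_i)\partial_{v_i}f(x)\le Z_3+\frac1\eta\sum_{i,\pm}\big(f(x^{i,\pm})-f(x)\big)_+ .
\]
Replacing $\nabla_vf(x)$ by $\theta(u)$ changes the left side by at most $2Z_1$. By \eqref{eq:ridge}, the left side is therefore at least $H+g(u)-f(x)-3Z_1-Z_2$. Take $\E_t$, and use
\[
\E_t\big(f(x^{i,\pm})-f(x)\big)_+\le EI_t(x^{i,\pm})+\E_t(\xi_t-f(x))_+\le M_t+(\xi_t-\mu_t(x))_++\sigma_t(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Cover $[0,r]$ by the cells $[i,i+1]$, $i\in\Z$. Say that sample $t+1$ \emph{discovers} a cell $I$ if it is the first sample whose first coordinate is within $D$ of $I$. This event belongs to $\F_t$. If it occurs and $\max_{s\le t}|y_s|\le n$, then $|\mu_t(\cdot,0)|\le1$ on $I$ by \eqref{eq:far}. In that case the inequalities of Anderson and Borell--TIS give, for $b>0$,
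\[
\Pb\big(\sup_I|g|>b+1\,\big|\,\F_t\big)\le\Pb\big(\sup_{[0,1]}|g|>b\big)\lesssim e^{-b^2/4}.
\]
Each sample discovers $\lesssim D$ cells. The $\lesssim D$ cells within $D$ of $0$ or $r$ satisfy the same bound unconditionally. Take $b=3\sqrt{\log(T_1D)}$. The total failure probability is $\lesssim(T_1D)^{-5/4}+\Pb(\max_{s\le T}|y_s|>n)$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:climb}]
Let $t_0$ be the first $t\ge T_0$ with $M_t<m$, truncated at $T_1$. Lemma~\ref{lem:decay}(b), with $B=n^{1/4}$ and $\varepsilon=n^{-1/4}$, shows that $M_{t_0}<m$ w.h.p. Write $x^+=x_{t_0}^+=(u^+,v^+)$. Since $\phi(0)\sigma_{t_0}(x^+)\le M_{t_0}$, we then have $\sigma_{t_0}(x^+)\le3m$. Lemma~\ref{lem:ascent} gives
\[
\xi_{t_0}\ge H+\mu_{t_0}(u^+,0)-\delta-8/n .
\]
If $u^+$ is at distance at least $n$ from $u_1,\dots,u_{t_0}$, then $|\mu_{t_0}(u^+,0)|\le1$ by \eqref{eq:far}. Otherwise Lemma~\ref{lem:blind} gives $|g(u^+)|\le4\sqrt{\log(T_1n)}$. By Chebyshev's inequality at the stopping time $t_0$, w.h.p.\ $|g(u^+)-\mu_{t_0}(u^+,0)|\le\sqrt{\log n}$. In both cases $\xi_{t_0}\ge H-A+1$.

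For $t\ge t_0$, both incumbents satisfy $\xi_t\ge\mu_t(x^+)$. The right side is a martingale that starts at $\xi_{t_0}$ and has conditional variance at most $9m^2$. By Kolmogorov's inequality, it ever falls below $\xi_{t_0}-1$ with probability at most $9m^2$. So $E^\xi$ holds w.h.p., and Lemma~\ref{lem:events} finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{se:conf}}
The first step of the next proof is a dimension-free analogue of the bump function argument behind the no-empty-ball property of \citet{vazquez}.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
\textbf{Step 1: a test function.} For each $i$ we construct $\varphi\in\mathcal H_k$ with
\begin{equation}\label{eq:test}
\|\varphi\|_k\lesssim1,\qquad \partial_{v_i}\varphi(0,0)=1,\qquad \varphi(u,v)^2\le h^2w(u)\ \text{ on }\R\times[-h,h]^n .
\end{equation}
For SE, take $\varphi(x)=v_ie^{-|x|^2/2}$, which has norm one.

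For Mat\'ern, fix a smooth $b:\R\to[0,1]$ supported in $[-1,1]$ with $b(0)=1$. Define $b_\lambda$ through its Fourier transform, and then define $\varphi_\lambda$:
\[
\hat b_\lambda(\omega)=\frac{\hat b(\omega)}{1+\omega^2}\,\mathbf 1\Big\{1\le\frac\lambda{1+\omega^2}\le2\Big\},\qquad
\varphi_\lambda(u,v)=b_\lambda(u)\,v_ie^{-\lambda|v|^2/2}.
\]
Let $\varphi=\int_1^\infty\varphi_\lambda\,d\lambda$. Substituting $\lambda=\alpha(1+\omega^2)$ and inverting the transform gives
\[
\varphi(u,v)=v_i\int_1^2e^{-\alpha|v|^2/2}\;\E\,b\big(u+\sqrt\alpha\,|v|\,Y\big)\,d\alpha,\qquad Y\sim\mathcal N(0,1).
\]
Hence $\partial_{v_i}\varphi(0,0)=1$ and $|\varphi|\le h$. For $|u|>2$ we have $|\varphi|\le h\,\Pb(\sqrt2\rho|Y|\ge1)\le he^{-1/(4\rho^2)}$, which is at most $h/\sqrt T$ by \eqref{eq:small}.

It remains to bound the norm. The kernel $k_\lambda=e^{-\lambda|x-x'|^2/2}$ is a tensor product of kernels in $u$ and $v$. In the second factor, $v_ie^{-\lambda|v|^2/2}$ has squared norm $1/\lambda$. Since $\omega^2\le\lambda$ on the support of $\hat b_\lambda$,
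\[
\|\varphi_\lambda\|_{k_\lambda}^2=\frac1{2\pi\lambda}\int|\hat b_\lambda(\omega)|^2\sqrt{\frac\lambda{2\pi}}\,e^{\omega^2/(2\lambda)}\,d\omega\lesssim\lambda^{-1/2}\int|\hat b_\lambda(\omega)|^2\,d\omega .
\]
Apply Cauchy--Schwarz in $\lambda$ to any finite linear combination of values of $\varphi$. By \eqref{eq:mix}, this shows that $\varphi\in\mathcal H_k$ with $\|\varphi\|_k^2\le\int\|\varphi_\lambda\|_{k_\lambda}^2\varpi(\lambda)^{-1}d\lambda$, provided that the integral is finite. Since $\varpi(\lambda)^{-1}\lesssim\lambda^{\nu+1}$ for $\lambda\ge1$,
\[
\|\varphi\|_k^2\lesssim\int|\hat b(\omega)|^2(1+\omega^2)^{\nu-1/2}\,d\omega\lesssim1 .
\]

\textbf{Step 2: the posterior mean is low where data are scarce.} Suppose that the sum in the lemma is at most $n$, and put $u=u_{t+1}$. The translate of $\varphi$ to $(u,0)$ satisfies $\sum_s\varphi(x_s)^2\le h^2n\le1$. By Lemma~\ref{lem:var} and \eqref{eq:test}, $\varsigma_i:=\sd_t\theta_i(u)\gtrsim1$ for every $i$.

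Let $\bar\theta_i=\E_t\theta_i(u)$. On $E^f$ we have $h\sum_i\E_t|\theta_i(u)|\le H+\delta\le2H$. So at least half of the indices satisfy $|\bar\theta_i|\le4\sqrt{\lambda_1}$. For these indices,
\[
\E_t|\theta_i(u)|-|\bar\theta_i|=2\varsigma_i\,\tau(-|\bar\theta_i|/\varsigma_i)\gtrsim1,
\]
and for the others this difference is nonnegative. Hence $h\|\bar\theta\|_1\le(1-c)H+\delta$ for a constant $c>0$. By \eqref{eq:ridge},
\[
\mu_t(x_{t+1})\le(1-c)H+\log^2n+2\delta .
\]
However, $E^\xi$ and Lemma~\ref{lem:basic} give $\mu_t(x_{t+1})\ge H-A-\sqrt\beta$. For large $n$ this contradicts \eqref{eq:small}.
\end{proof}

The next count is in the spirit of the lenient regret bounds of \citet{cai}.

\begin{proof}[Proof of Lemma~\ref{lem:valley}]
Let $t\in[T_1,T)$ and $u_{t+1}\in I$. By \eqref{eq:ridge}, $f(x_{t+1})\le H-A-2+\delta\le\xi_t-1$. By $E^s$ and Lemma~\ref{lem:basic}, $\xi_t-f(x_{t+1})\le2\sqrt\beta\,\sigma_t(x_{t+1})$. Therefore $\sigma_t^2(x_{t+1})\ge1/(4\beta)$.

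Since $\beta\rho^2\to0$, we can cut $I\times[-h,h]^n$ along $u$ into $\lesssim|I|\sqrt\beta$ cells of diameter at most $(8\lambda_1\beta)^{-1/2}$. Suppose that the cell of $x_{t+1}$ already contains $l\ge1$ samples. Estimating $f(x_{t+1})$ by the average of their observations and using \eqref{eq:smooth} gives $\sigma_t^2(x_{t+1})\le1/(8\beta)+\sigma^2/l$. Hence $l\le8\sigma^2\beta$, and each cell accounts for $\lesssim\beta$ such times $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:precise}]
Here $m=n^{-5}$, $\rho=n^{-7/15}$, $H\asymp n^{1/30}$ and $\delta=n^{-13/30}\log^2n$.

(a) By Lemma~\ref{lem:decay}(a), w.h.p.\ at most $n/m$ steps have $\mu_t(x_{t+1})-\xi_t>m$. Suppose that $N\ge2$ samples in a unit slab have $\sigma_t(x_{t+1})>m$. Discarding all other samples can only increase the posterior variances. So \eqref{eq:potential} and Lemma~\ref{lem:gain} with $l=11$ give $Nm^2\lesssim n^{12}\log N+N\rho^{24}$. Since $\rho^{24}=o(m^2)$, we get $N\le n^{23}$. A unit slab thus contains at most $T_1+n^6+n^{23}$ coarse samples.

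(b) Work on $E^r$. Let $t$ be precise, and write $x=x_{t+1}=(u,v)$ and $\bar g=\mu_t(\cdot,0)$. We have $M_t\le2m$ and, by Lemma~\ref{lem:basic}, $|\mu_t(x)-\xi_t|\le\sqrt\beta\,m$. Lemma~\ref{lem:ascent} then gives
\begin{equation}\label{eq:level}
|\bar g(u)+H-\xi_t|\le3\delta .
\end{equation}
Assume that $u\in[1,r-1]$, and let $x_\pm=(u\pm\sqrt\delta,v)$. We have $\mu_t(x_\pm)\le\xi_t+M_t$. Since $|\partial_u^2\mu_t|\le H^2$, we also have $\mu_t(x_+)+\mu_t(x_-)\ge2\mu_t(x)-H^2\delta$. Hence
\begin{equation}\label{eq:side}
\mu_t(x_\pm)\ge\xi_t-2H^2\delta .
\end{equation}
Combining \eqref{eq:level}, \eqref{eq:side} and the left inequality of Lemma~\ref{lem:ascent} yields $\bar g(u\pm\sqrt\delta)\ge\bar g(u)-3H^2\delta$. As $|\bar g''|\le H^2$, it follows that $|\bar g'(u)|\le4H^2\sqrt\delta$.

We now pass from $\bar g$ to $g$. We have $\sigma_t(x_+)\le2H^2\delta$, since otherwise \eqref{eq:side} would give $EI_t(x_+)\ge2H^2\delta\,\tau(-1)>2m$. By \eqref{eq:smooth}, the linear functionals
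\[
g(u)-f(x)\qquad\text{and}\qquad g'(u)-\big(f(x_+)-f(x)\big)/\sqrt\delta
\]
have prior, and hence posterior, standard deviation $\lesssim\rho+\sqrt\delta$. Thus $\sd_tg(u)+\sd_tg'(u)\lesssim H^2\sqrt\delta$. By $E^s$ and $\sqrt\beta\le H$,
\begin{equation}\label{eq:crit}
|g(u)+H-\xi_t|+|g'(u)|\lesssim H^3\sqrt\delta\asymp n^{-7/60}\log n=o(\Delta).
\end{equation}

For any precise $t$ and any $t<t'<T$, the event $E^s$ gives
\[
\xi_{t'}\ge\mu_{t'}(x)\ge f(x)-\sqrt\beta\,m\ge\xi_t-3\sqrt\beta\,m\ge\xi_t-\Delta .
\]
For $t\in[T_1,T)$, let $\bar\xi_t$ be the maximum of $H-A$ and the values $\xi_s$ at precise times $s\le t$. Then $\bar\xi_t-\Delta\le\xi_t\le\bar\xi_t$ at every precise $t$. Give time $t$ the label $\lfloor(\bar\xi_t-H)/\Delta\rfloor$. The labels are nondecreasing. Since $-A\le\bar\xi_t-H\le\log^2n+\delta$, they take at most $n$ values, all in $[-n,n]$. The claim now follows from \eqref{eq:crit}.
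\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walls}]
Let $L=\log^2n$. W.h.p., on $[-n,r+n]$ we have $|g'|\le L$ and, for SE, $|g''|\le L$. Fix $j$. For a function $F$, a point $z$ and $i\in\{1,2,3\}$, let $V_z(F,i)$ be the following statement:
\begin{itemize}
\item $F\le-A-2-i$ at all points of $\Delta\Z$ within $W+1$ of $z$; and
\item for SE only, $\max\{|F-j\Delta|,|F'|\}>(1+i)L\Delta$ at all points of $\Delta\Z$ within $H+1$ of $z$.
\end{itemize}
Under the derivative bounds, $V_z(g,1)$ with $z\in[0,r]$ implies that $z$ is a wall, and for SE a $j$-wall.

\textbf{Probability of one wall.} Let $k_0>0$ be the covariance function of $g$, and put
\[
\psi(u)=-\frac{3A}{k_0(1)}\sum_{l\in\Z,\ |l|\le W+1}k_0(u-z-l).
\]
Then $\psi\le-3A$ within $W+1$ of $z$, and $\|\psi\|_{k_0}^2\lesssim A^2W\lesssim W\log n$. The first condition in $V_z(g+\psi,3)$ fails with probability $\lesssim We^{-A^2/4}\to0$. For SE, the pair $(g(u),g'(u))$ is standard normal, so the second condition fails with probability $\lesssim(H/\Delta)(L\Delta)^2\asymp n^{-1/20}L^2\to0$. The Cameron--Martin formula and Cauchy--Schwarz give
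\[
\Pb(V_z(g,3))\ge\Pb(V_z(g+\psi,3))^2\,e^{-\|\psi\|_{k_0}^2}\ge2P_0,\qquad P_0:=\tfrac18e^{-\|\psi\|_{k_0}^2}.
\]

\textbf{Independence.} Write $g(u)=\int\chi(u-y)\,d\mathcal B(y)$, where $\mathcal B$ is a Brownian motion and $\hat\chi=\hat k_0^{1/2}$. For SE, $\chi$ is proportional to $e^{-y^2}$. For Mat\'ern, it is proportional to $|y|^{\nu'}K_{\nu'}(\sqrt{2\nu}|y|)$, where $\nu'=\nu/2-1/4$ and $K_{\nu'}$ is the modified Bessel function. So $|\chi(y)|\lesssim e^{-|y|}$, and for SE the same holds for $\chi'$.

For $z\in3n\Z\cap[0,r]$, let $g_z$ be the same integral restricted to $|y-z|\le n$. The processes $g_z$ are independent. At the grid points used in $V_z$, the difference $g-g_z$, and for SE its derivative, has variance $\lesssim e^{-n}$. Outside an event of probability at most $e^{-n/2}$, all these differences are therefore at most $1/n$. In that case
\[
V_z(g,3)\Longrightarrow V_z(g_z,2)\Longrightarrow V_z(g,1).
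\]
The independent events $V_z(g_z,2)$ thus have probability at least $2P_0-e^{-n/2}\ge P_0$.

Set $\ell=n^2/P_0$. Any subinterval of $[0,r]$ of length $\ell$ contains $\lceil n/(4P_0)\rceil$ consecutive centers $z$. The events $V_z(g_z,2)$ fail for all of these with probability at most $e^{-n/4}$. A union bound over the at most $r$ runs of centers and over $|j|\le n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Work on $E^r$ and on the events of Lemmas~\ref{lem:precise} and~\ref{lem:walls}. For Mat\'ern, treat $[T_1,T)$ as a single phase. Fix a phase, with label $j$ in the SE case. Let $U$ consist of $0$, $r$ and the first coordinates of all samples taken before this phase. It suffices to show that every sample of the phase is within $2\ell$ of $U$.

Suppose that some sample of the phase has a first coordinate $u^\circ$ farther than $2\ell$ from $U$. Choose walls $z_-\in[u^\circ-\ell,u^\circ]$ and $z_+\in[u^\circ,u^\circ+\ell]$, which for SE we take to be $j$-walls. Let $x_{t+1}$ be the first sample with $u_{t+1}\in[z_-,z_+]$. It belongs to the phase. All earlier samples lie outside $[z_-,z_+]$, so
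\[
|u_s-u_{t+1}|\ge D_s:=\min_\pm|u_s-z_\pm|\qquad(s\le t).
\]

We bound $\sum_{s\le t}w(u_s-u_{t+1})$. A sample with $D_s\le H$ is within $2\ell-1$ of $u^\circ$. Hence it belongs to the phase and has $u_s\in[1,r-1]$. Since $W\le H$, Lemma~\ref{lem:valley} shows that the samples with $D_s\le W$ contribute $\lesssim W\beta^{3/2}=o(n)$.

For Mat\'ern, all other samples together contribute at most $1$. For SE, the other coarse samples contribute $\lesssim n^{K_1}\sum_{l\ge0}e^{-(W+l)^2}\lesssim1$ by Lemma~\ref{lem:precise}(a). A precise sample with $D_s\le H$ would have $u_s\in S_j$ by Lemma~\ref{lem:precise}(b), which the $j$-walls exclude. So the precise samples contribute at most $Te^{-H^2}\le1$.

In both cases the sum is $o(n)$. This contradicts Lemma~\ref{lem:local}.
\end{proof}

\section{Proofs for Section~\ref{se:regret}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A_1=4\sqrt{\log(3T_1n\ell)}$, so that $A_1\lesssim\sqrt{W\log n}$. By Lemma~\ref{lem:blind}, w.h.p.\ $g\le A_1$ within $3n\ell$ of $U_0$. By Lemma~\ref{lem:confine}, this covers $u_1,\dots,u_T$.

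Let $\hat u$ be the first coordinate of $\hat x$. If $\hat u$ is farther than $3n\ell$ from $U_0$, then it is at distance at least $n$ from $u_1,\dots,u_T$, and $|\mu_T(\hat u,0)|\le1$ by \eqref{eq:far}. By Chebyshev's inequality, w.h.p.\ $|g(\hat u)-\mu_T(\hat u,0)|\le\sqrt{\log n}$. So $g(\hat u)\le A_1$ in either case. By \eqref{eq:ridge},
\[
\max\{f(x_1),\dots,f(x_T),f(\hat x)\}\le H+A_1+\delta .
\]
Sudakov's inequality on the integers in $[0,r]$, together with Borell--TIS, gives $\max_{[0,r]}g\ge c\sqrt{\log r}$ w.h.p., for a constant $c>0$. Hence $f^*\ge H+c\sqrt{\log r}-\delta$. For both kernels $\log r\asymp K_0W\log n$, and none of the constants depends on $K_0$. So $c\sqrt{\log r}-A_1-2\delta\ge\sqrt{\log d}$ when $K_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:gain} and $\rho^{2p}\ge n^{-2}$ give $\gamma_N/N\lesssim\rho^{2p}$. Note also that $\log N\lesssim\log^2n$ and $\rho^p\sqrt{\beta_*}\lesssim\delta$.

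Let $t\le N$. Given $\F_t$, the process $(f-\mu_t)/\sigma_t$ has unit variance. Its canonical metric is $\lesssim\sqrt N|x-x'|$, by \eqref{eq:smooth} and the lower bound on $\sigma_t$. Dudley's inequality bounds its expected supremum by $\lesssim\sqrt{d\log N}$. By Borell--TIS and a union bound over $t$, w.h.p.
\begin{equation}\label{eq:unif}
|f(x)-\mu_t(x)|\le\sqrt{\beta_*}\,\sigma_t(x)\qquad\text{for all }x\in C,\ t\le N .
\end{equation}

(a) As in \citet{srinivas}, \eqref{eq:unif} bounds the regret of step $t+1>T_0$ by $2\sqrt{\beta_*}\,\sigma_t(x_{t+1})$. By \eqref{eq:potential}, w.h.p.\ $R_N/N\lesssim T_0H/N+\sqrt{\beta_*\gamma_N/N}\lesssim\delta$.

(b) Call $t\in[T_0,N)$ \emph{close} if $\xi_t-\mu_t(x_{t+1})<\sigma$. At a close step, $y_{t+1}\ge\xi_t+\sigma$ with conditional probability at least $\Phi(-2)$. The incumbent is nondecreasing, and $\E[\xi_N-\xi_{T_0}]\le2\E\max_{s\le N}|y_s|\lesssim H$. So the expected number of close steps is $\lesssim H$, and w.h.p.\ at least $N/2$ steps in $[T_0,N)$ are not close. By \eqref{eq:potential}, one of these steps $t$ has $\varsigma:=\sigma_t(x_{t+1})\lesssim\rho^p$.

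At this step, every $x\in C$ satisfies
\[
\sigma_t(x)\le\varsigma\max\{1,(\xi_t-\mu_t(x))/\sigma\}.
\]
Indeed, otherwise $\sigma_t(x)>\varsigma$ and $(\mu_t(x)-\xi_t)/\sigma_t(x)>-\sigma/\varsigma\ge(\mu_t(x_{t+1})-\xi_t)/\varsigma$. This would give $EI_t(x)>EI_t(x_{t+1})$.

W.h.p.\ $\xi_t\le\xi_N\le f^*+2\sigma\sqrt{\log N}$. By \eqref{eq:unif},
\[
\xi_t-\mu_t(x)\le2\sigma\sqrt{\log N}+f^*-f(x)+\sqrt{\beta_*}\,\sigma_t(x).
\]
Since $\varsigma\sqrt{\beta_*}\lesssim\delta\to0$, the last two displays give $\sigma_N(x)\le\sigma_t(x)\lesssim\varsigma(\sqrt{\log N}+f^*-f(x))$. Therefore
\[
f^*-f(\hat x)\le\sqrt{\beta_*}\big(\sigma_N(x^*)+\sigma_N(\hat x)\big)\lesssim\delta\big(\sqrt{\log N}+f^*-f(\hat x)\big).
\]
It follows that $f^*-f(\hat x)\lesssim\delta\log n$. By \eqref{eq:small}, both bounds are at most $d^{-c}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
For every fixed $l$, Lemma~\ref{lem:gain} gives $\gamma_T/T\lesssim rn^{l+1}T^{-1}\log T+\rho^{2l+2}$. So $\gamma_T/T$ decays faster than any power of $d$, while $d\log(rT)\le d^2$. The second statement is part of Theorem~\ref{thm:lower}.
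\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The set $x^*+\vartheta(C-x^*)\subset C$ has relative volume $\vartheta^d$, and $f\ge f^*-\vartheta\Lambda$ on it. So the average of $(f-\xi_t)_+$ over $C$ is at least $\vartheta^d(f^*-\vartheta\Lambda-\xi_t)$. Taking $\E_t$ gives
\[
\E_tf^*-\xi_t\le\vartheta\,\E_t\Lambda+\vartheta^{-d}M_t .
\]
We have $M_t\le(\mu_t(x_{t+1})-\xi_t)_++\sigma_t(x_{t+1})$. Lemma~\ref{lem:decay}(a) and \eqref{eq:potential} thus give $\E\sum_{T_0\le t<N}M_t\lesssim B+\sqrt{N\gamma_N}$. Lemma~\ref{lem:basic} and \eqref{eq:potential} give $\sum_{T_0\le t<N}(\xi_t-\mu_t(x_{t+1}))\lesssim\sqrt{N\gamma_N\log N}$. Adding these bounds proves the inequality. For fixed $C$, $\gamma_N\log N=o(N)$ for both kernels \citep{vakili}. Let $N\to\infty$ and then $\vartheta\to0$.
\end{proof}

\end{document}
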